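\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathfrak{L}}

\title{\textbf{Viscous time discretizations of damped systems with unbounded
feedbacks: stability threshold and best uniform decay rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the implicit midpoint scheme with numerical viscosity for an
exponentially stable system $\dot z=Az-BB^*z$, where $A$ is skew-adjoint and
$B$ may be unbounded. Exponential decay, uniform in the time step, was known
when the transfer function is bounded on a vertical line. Put
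$N(r)=r\|(r-A)^{-1}B\|^2$. For the usual viscosity we show that the weaker
condition $N(r)=O(r^{1/3})$ is sufficient, and that it is necessary for scalar
feedbacks. When $N(r)=o(r^{1/3})$ we compute the best decay rate that holds
uniformly for small steps. It can be smaller than the continuous rate. A bounded
viscosity gives uniform decay with no condition on $N$. If $N(r)=o(r)$, such a
viscosity can be tuned to keep any finite continuous rate.
\end{abstract}

\section{Introduction}

Let $A$ be an unbounded skew-adjoint operator on a Hilbert space $X$, let $Y$ be
a second Hilbert space, and let $B\in\LL(Y,D(A)')$. The resolvent of $A$ need not
be compact. All spaces are complex; real systems are covered by
complexification. We are interested in the damped system
\begin{equation}\label{sys}
\dot z=Az-BB^*z,\qquad z(0)=z_0\in X,
\end{equation}
whose energy $E=\frac12\|z\|^2$ obeys $\dot E=-\|B^*z\|^2$. Since $B$ is
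unbounded, $B^*$ has to be extended beyond $D(A)$ in these formulas. We write
$\Gamma$ for the extension and $G$ for $A-BB^*$, and we use only the equation
and its energy law:

\medskip\noindent
(D) \emph{$G$ generates a $C_0$ semigroup on $X$, the map $\Gamma:D(G)\to Y$ is
linear, and}
\[
Gx=Ax-B\Gamma x\ \text{ in }D(A)',\qquad
\Re\langle Gx,x\rangle=-\|\Gamma x\|^2,\qquad x\in D(G).
\]

The decay rate of (\ref{sys}) is
\[
\sigma=\sup\{a:\ \sup\nolimits_{t\ge0}e^{at}\|e^{tG}\|<\infty\}\in[0,\infty].
\]
Rates always refer to the norm, so those of the energy are twice as large.
Exponential stability means $\sigma>0$, and it implies
$K:=\sup_{\omega\in\R}\|(i\omega-G)^{-1}\|<\infty$. We also need the high
frequency rate $\sigma_\infty\in[\sigma,\infty]$ (compare \cite{Bl}). It is the
supremum of the numbers $a$ such that, for some $R$, the resolvent of $G$ exists
and is bounded on $\{\Re\lambda\ge-a,\ |\Im\lambda|\ge R\}$.

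Write $A=i\Lambda$ and let $h=\Delta t\in(0,1]$ be the time step. A
\emph{profile} is an even continuous function $q:\R\to[0,\infty)$,
nondecreasing on $[0,\infty)$, with $q(0)=0$ and $q(\infty):=\sup q>0$. The
viscous midpoint scheme with profile $q$ is
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
\frac{\tilde z^{k+1}-z^k}{h}&=G\Big(\frac{z^k+\tilde z^{k+1}}2\Big),\\
\frac{z^{k+1}-\tilde z^{k+1}}{h}&=-q(h\Lambda)z^{k+1},
\end{aligned}
\right.\qquad k\in\mathbb N,\quad z^0=z_0 .
\end{equation}
The usual viscosity $h^2A^2z^{k+1}$ corresponds to $q(s)=s^2$. We have
$z^k=T_h^kz_0$, where
\[
T_h=V_hS_h,\qquad S_h=(I+\tfrac h2G)(I-\tfrac h2G)^{-1},\qquad
V_h=(I+hq(h\Lambda))^{-1}.
\]
We call the scheme \emph{uniformly exponentially stable} if, for some
$M,\nu>0$,
\begin{equation}\label{unif}
\|T_h^k\|\le Me^{-\nu kh},\qquad k\in\mathbb N,
\end{equation}
for all $h\in(0,1]$. Its \emph{best uniform rate} $\sigma_*$ is the supremum of
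the $\nu\ge0$ for which there are $M$ and $h_0>0$ such that (\ref{unif}) holds
for all $h\in(0,h_0]$.

Ervedoza and Zuazua \cite{EZ} introduced this scheme, allowed general viscosity
operators, and proved uniform exponential stability for bounded $B$. Balegh and
Hajjej \cite[Theorem 1.1]{BH} extended the result to unbounded $B$, for
$q(s)=s^2$ and $A$ with compact resolvent, under the condition of Ammari and
Tucsnak \cite{AT}:

\medskip\noindent
(H) \emph{$H(\lambda)=B^*(\lambda-A)^{-1}B$ is bounded on some line
$\Re\lambda=\beta>0$.}

\medskip
Our aim is to find what should replace (H), and to compute $\sigma_*$. Both
questions are governed by one number. Put
\[
Q_h=\frac{I-V_h}{h},\qquad b_h=h(I-\tfrac h2A)^{-1}B,\qquad
d_h=\|(I+Q_h)^{1/2}b_h\|_{\LL(Y,X)}^2 .
\]
In the five statements below we assume (D) and $\sigma>0$, and $q$ is a profile.

\begin{teo}\label{T1}
There is $c>0$, depending only on $K$ and $q$, such that
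\[
\|T_h^k\|\le\exp\Big(1-\frac{c\,kh}{1+d_h}\Big),\qquad k\in\mathbb N,\quad 0<h\le1 .
\]
In particular, the scheme is uniformly exponentially stable if
$\sup_hd_h<\infty$.
\end{teo}

\begin{teo}\label{T2}
Let $\dim Y=1$. If $h_n\to0$ and $d_{h_n}\to\infty$, then the discrete solutions
converge to those of the \emph{undamped} system:
\[
T_{h_n}^{\lfloor t/h_n\rfloor}z_0\to e^{tA}z_0,\qquad z_0\in X,\quad t\ge0 .
\]
The scheme is uniformly exponentially stable if and only if
$\sup_hd_h<\infty$.
\end{teo}

\begin{teo}\label{T3}
If $d_h\to0$ as $h\to0$, then
\begin{equation}\label{rate}
\sigma_*=\min\Big\{\sigma,\ \
\inf_{s>0}\Big(\frac{\sigma_\infty}{1+s^2/4}+q(s)\Big),\ \ q(\infty)\Big\}.
\end{equation}
This applies to every profile when (H) holds, in particular when $B$ is bounded.
\end{teo}

For concrete profiles, $d_h$ can be read from the function
\[
N(r)=r\,\|(r-A)^{-1}B\|_{\LL(Y,X)}^2,\qquad r>0 .
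\]
As $r\to\infty$ one always has $N(r)=O(r)$, whereas (H) forces $N(r)=O(1)$.

\begin{cor}\label{C1}
Let $q(s)=\kappa s^2$ with $\kappa>0$.
\begin{enumerate}
\item[(i)] If $N(r)=O(r^{1/3})$, the scheme is uniformly exponentially stable.
When $\dim Y=1$ this condition is also necessary.
\item[(ii)] If $N(r)=o(r^{1/3})$, then
\[
\sigma_*=\begin{cases}\sigma&\text{if }\sigma_\infty\le4\kappa,\\
\min\{\sigma,\ 4\sqrt{\kappa\sigma_\infty}-4\kappa\}&\text{if }\sigma_\infty>4\kappa.
\end{cases}
\]
\end{enumerate}
\end{cor}

Section 5 gives exponentially stable systems with $\dim Y=1$ for which $N$ grows
like any prescribed power in $(0,1)$. So the exponent $1/3$ cannot be raised.
A beam with a moment feedback lies beyond the threshold. This failure is removed
by replacing the second line of (\ref{scheme}) with
\begin{equation}\label{sat}
\Big(I-\frac{h^2}4A^2\Big)\frac{z^{k+1}-\tilde z^{k+1}}h=\kappa h^2A^2z^{k+1},
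\qquad\text{that is,}\quad q(s)=\frac{4\kappa s^2}{4+s^2}.
\end{equation}

\begin{cor}\label{C2}
With the viscosity (\ref{sat}) and any $\kappa>0$, the scheme is uniformly
exponentially stable, with no further condition on $B$. If $N(r)=o(r)$, for
instance if $\dim Y<\infty$, then $\sigma_*=\min\{\sigma,4\kappa\}$.
\end{cor}

The proofs in \cite{EZ,BH} pass through an observability inequality for the
conservative system. That step is the reason for (H), and it does not keep track
of the rate. We compare the resolvent of $T_h$ directly with that of $G$. We
keep from \cite{EZ} the splitting of frequencies at the scale $1/h$. The main
point is Lemma \ref{high}: on high frequencies the viscosity may be a large
operator, but its effect through the resolvent of $G$ is controlled by $d_h$.

Let us place these results among earlier ones. Uniform resolvent criteria for
approximations go back to \cite{LZ}. Tebou \cite{Te} combined a frequency domain
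method with a splitting of frequencies to treat unbounded dampings, for second
order equations in continuous time with a vanishing Kelvin--Voigt term.
Resolvent bounds drawn from the energy law, of the same nature as Lemma
\ref{comp}, appear in \cite{CPSST}. The factor $1+s^2/4$ in (\ref{rate}) is the
known slowing down of waves by the midpoint rule, which also governs discrete
observability times \cite{EZ2}. Nonlinear feedbacks with bounded $B$ are treated
in \cite{APT} and polynomial decay in \cite{Ha}. The survey \cite{Tr} lists
unbounded $B$ among its open problems. We know of no earlier necessary condition
of the kind in Theorem \ref{T2}, and formula (\ref{rate}) seems to be new even
for bounded $B$.

Section 2 collects preliminary facts and estimates $d_h$. Section 3 establishes
the resolvent estimates for the scheme. The results above are proved in Section
4, and Section 5 applies them to waves and beams. The letters $C,c$ stand for
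positive constants independent of $h$, and $\asymp$ means a two-sided bound with
such constants. We often drop the index $h$.

\section{Background and preliminaries}

Let $\varphi$ be a Borel function with $(1+|\mu|)\varphi(\mu)$ bounded. Then
$\varphi(\Lambda)$ maps $D(A)'$ to $X$ and $X$ to $D(A)$, and
$(\varphi(\Lambda)B)^*=B^*\bar\varphi(\Lambda)$. By the spectral theorem, each
$v\in Y$ determines a positive measure $\tau_v$ on $\R$, with
$\int(1+\mu^2)^{-1}d\tau_v<\infty$, such that
\begin{equation}\label{spec}
\|\varphi(\Lambda)Bv\|^2=\int|\varphi|^2\,d\tau_v .
\end{equation}
Hence $\|\varphi(\Lambda)B\|=\|B^*\varphi(\Lambda)\|$, and this norm is a
nondecreasing function of $|\varphi|$. Note also that
\[
Q_h=q_h(h\Lambda)\ \text{ with }\ q_h=\frac q{1+hq},\qquad 0\le Q_h\le\frac1h .
\]

\begin{lem}\label{dh}
\begin{enumerate}
\item[(i)] $\|b_h\|^2=2hN(2/h)$ is bounded on $(0,1]$. If $\dim Y<\infty$, then
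$N(r)=o(r)$.
\item[(ii)] If $q$ is bounded, then $d_h\asymp hN(2/h)$.
\item[(iii)] If $q(s)=\kappa s^2$, then $d_h\asymp h^{1/2}N(h^{-3/2})$.
\item[(iv)] If $N(r)=O(1)$, then $d_h\to0$ for every profile.
\item[(v)] Condition (H) implies $N(r)=O(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $b_h=2(2/h-A)^{-1}B$. By (\ref{spec}), $\|(r-A)^{-1}Bv\|$ decreases to
$0$ as $r\to\infty$, for each $v$. This gives (i), and (ii) follows. Next,
\[
d_h=\sup_{\|v\|=1}\int w_h\,d\tau_v,\quad
w_h(\mu)=h^2\,\frac{1+q_h(h\mu)}{1+h^2\mu^2/4},\qquad
N(r)=\sup_{\|v\|=1}\int\frac{r\,d\tau_v}{r^2+\mu^2}.
\]
For $q(s)=\kappa s^2$ we have $1+q_h(s)\asymp(1+s^2)/(1+hs^2)$. With
$r=h^{-3/2}$ this yields
\[
w_h(\mu)\asymp\frac{h^2}{1+h^3\mu^2}=h^{1/2}\frac r{r^2+\mu^2},
\]
which is (iii).

For (iv), fix $L\ge2$ and put $r=L/h$. If $|\mu|\le r$ then $q_h(h\mu)\le q(L)$.
If $|\mu|>r$ then $w_h(\mu)\le8/(h\mu^2)\le16L^{-1}r/(r^2+\mu^2)$. Therefore
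\[
d_h\le2(1+q(L))\,hN(2/h)+16L^{-1}N(L/h).
\]
Let $h\to0$ and then $L\to\infty$.

For (v), put $F_v(\lambda)=\int\Re(\lambda-i\mu)^{-1}d\tau_v(\mu)$ for
$\Re\lambda>0$. Whatever linear extension of $B^*$ is used to define $H$, the
operator $(\lambda-A)^{-1}-(\beta-A)^{-1}$ maps $D(A)'$ into $D(A)$, so
\[
F_v(\lambda)-F_v(\beta)=\Re\langle(H(\lambda)-H(\beta))v,v\rangle .
\]
Thus $F_v\le C\|v\|^2$ on $\Re\lambda=\beta$. Since $F_v$ is a Poisson integral,
the semigroup property of the Poisson kernel gives $F_v(r)\le C\|v\|^2$ for all
$r\ge\beta$.
\end{proof}

We shall use two classical facts. First, a boundary point of the spectrum of a
closed operator is an approximate eigenvalue. Second, by the Gearhart--Pr\"uss
theorem \cite{Pr}, $\sigma$ is the supremum of the $a$ such that the resolvent
of $G$ exists and is bounded on $\Re\lambda\ge-a$. In particular, under (D), a
bound $\|x\|\le C\|(i\omega-G)x\|$ for all $\omega\in\R$ and $x\in D(G)$ implies
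$\sigma>0$.

\begin{lem}\label{quasi}
Let $0<\sigma<b<\infty$. There are $\lambda_n$ with $-b\le\Re\lambda_n\le0$ and
unit vectors $m_n\in D(G)$ such that $(\lambda_n-G)m_n\to0$. If
$\sigma_\infty<b$, one can also require $|\Im\lambda_n|\to\infty$.
\end{lem}

\begin{proof}
Otherwise $\|(\lambda-G)m\|\ge c\|m\|$ on the set
$\{-b\le\Re\lambda\le0,\ |\Im\lambda|\ge R\}$, with $R=0$ for the first claim
and some $R$ for the second. Each component of this set meets
$i\R\subset\rho(G)$ and contains no boundary point of the spectrum. So it lies
in $\rho(G)$, and the resolvent is bounded there. It is also bounded on
$\Re\lambda\ge0$. Hence $\sigma\ge b$, respectively $\sigma_\infty\ge b$, a
contradiction.
\end{proof}

The next lemma is a discrete Gearhart--Pr\"uss theorem with explicit constants.
Its proof is the usual cutoff argument; see \cite{HS} for continuous time.

\begin{lem}\label{GP}
Let $T$ be a contraction on $X$, let $0<h\le1$ and $M\ge1$, and consider the
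inequality
\begin{equation}\label{low}
h\|z\|\le M\|(\zeta-T)z\|,\qquad z\in X .
\end{equation}
\begin{enumerate}
\item[(i)] If it holds for $|\zeta|=1$, then $\|T^k\|\le\exp(1-kh/(12M))$.
\item[(ii)] If it holds for $e^{-\nu h}\le|\zeta|\le1$, where $\nu>0$, then
$\|T^k\|\le2Me^{3\nu}e^{-\nu kh}$.
\end{enumerate}
\end{lem}

\begin{proof}
By Parseval's identity, (\ref{low}) on the unit circle gives
\begin{equation}\label{pars}
h^2\sum_k\|x_k\|^2\le M^2\sum_k\|x_{k+1}-Tx_k\|^2,\qquad(x_k)\in\ell^2(\mathbb Z;X).
\end{equation}

(i) Take $x_k=(n-|k-n|)T^kz$ for $0\le k\le2n$, and $x_k=0$ otherwise. We get
$\frac23h^2n^3\|T^{2n}z\|^2\le2nM^2\|z\|^2$. For $n=\lceil5M/h\rceil$ this gives
$\|T^{2n}\|\le\sqrt3/5<e^{-1}$, while $2nh\le12M$. The claim follows by
iteration.

(ii) A spectral point of $T$ of maximal modulus is an approximate eigenvalue.
Hence $\tilde T=e^{\nu h}T$ has spectral radius less than $1$. It satisfies
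(\ref{low}) on the unit circle, so (\ref{pars}) holds for $\tilde T$. Take
$x_k=\min(kh,1)\tilde T^kz$ for $k\ge0$, and $x_k=0$ for $k<0$. At most $2/h$
of the vectors $x_{k+1}-\tilde Tx_k$ are nonzero, and each has norm at most
$he^{2\nu}\|z\|$. Thus
\[
h\sum_{jh\ge1}\|\tilde T^jz\|^2\le2M^2e^{4\nu}\|z\|^2 .
\]
If $kh\ge2$, at least $1/h$ indices $j$ in this sum satisfy $0\le(k-j)h\le1$,
and for them $\|\tilde T^kz\|\le e^\nu\|\tilde T^jz\|$. So
$\|\tilde T^k\|^2\le2M^2e^{6\nu}$. If $kh<2$, then
$\|\tilde T^k\|\le e^{2\nu}$.
\end{proof}

\section{Resolvent estimates for the time-discrete system}

We first derive some identities for one step of the scheme. We then handle the
high and the low frequencies, and combine them into a uniform inequality.
Throughout Sections 3 and 4, (D) holds and $\sigma>0$.

\subsection{Some identities for one step}

The conservative midpoint step is the unitary operator
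\[
U=(I+\tfrac h2A)(I-\tfrac h2A)^{-1}=e^{i\vartheta(h\Lambda)},\qquad
\vartheta(s)=2\arctan(s/2).
\]
To $z\in X$ we associate
\begin{equation}\label{ymu}
y=Sz,\qquad m=\frac{z+y}2=(I-\tfrac h2G)^{-1}z\in D(G),\qquad u=\Gamma m .
\end{equation}
Then $y-z=hGm=hAm-hBu$, and $\|y\|^2-\|z\|^2=2h\Re\langle Gm,m\rangle$. Since
$Tz=Vy=y-hQy$ and $I-V^2=h(I+V)Q$, we obtain
\begin{gather}
y=Uz-b_hu,\label{step}\\
\|z\|^2-\|Tz\|^2=2h\|u\|^2+h\langle(I+V)Qy,y\rangle
\ \ge\ 2h\|u\|^2+h\|Q^{1/2}y\|^2.\label{energy}
\end{gather}
The operators $S$, $V$ and $T$ are contractions.

\begin{lem}\label{ident}
Suppose that $(\zeta-T)z=hf$, and put $g=Qy-f$. Then
\begin{gather}
y=\zeta z+hg,\qquad h\|g\|\le h^{1/2}\|Q^{1/2}y\|+h\|f\|,\label{I1}\\
2m=(1+\zeta)z+hg,\qquad2\zeta m=(1+\zeta)y-hg,\label{I2}\\
(\zeta-U)y=-\zeta b_hu-hUg,\label{I3}\\
2\|u\|^2+\langle(I+V)Qy,y\rangle
=\frac{1-|\zeta|^2}h\|z\|^2+2\Re\langle f,\zeta z\rangle-h\|f\|^2.\label{I4}
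\end{gather}
If $\zeta\ne-1$, then moreover
\begin{equation}\label{I5}
(\lambda-G)m=-\frac2{1+\zeta}\,g,\qquad\text{where}\quad
\lambda=\frac2h\,\frac{\zeta-1}{\zeta+1}.
\end{equation}
\end{lem}

\begin{proof}
The equation reads $\zeta z-y+hQy=hf$. Together with $Q\le1/h$ this gives
(\ref{I1}), and (\ref{I2}) follows. For (\ref{I3}), subtract
$Uy=\zeta Uz+hUg$ from $\zeta y=\zeta Uz-\zeta b_hu$. For (\ref{I4}), insert
$Tz=\zeta z-hf$ in (\ref{energy}). Finally, $Gm=h^{-1}(\zeta-1)z+g$ and
$\lambda m=h^{-1}(\zeta-1)z+\frac{\zeta-1}{\zeta+1}g$, whence (\ref{I5}).
\end{proof}

\subsection{High and low frequencies}

For $L>0$, let $P_L$ be the spectral projection of $\Lambda$ on
$\{\mu:h|\mu|>L\}$.

\medskip\noindent\textbf{The high frequencies.} The following comparison uses
nothing but (D).

\begin{lem}\label{comp}
If $\Re\lambda=1$ and $f\in X$, then
\[
\|(\lambda-G)^{-1}f-(\lambda-A)^{-1}f\|\le\tfrac12\|B^*(\lambda-A)^{-1}f\| .
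\]
\end{lem}

\begin{proof}
Let $x=(\lambda-G)^{-1}f$ and $\phi=(\lambda-A)^{-1}f\in D(A)$, so that
$\lambda(x-\phi)=Gx-A\phi$. By (D),
$\langle Gx,\phi\rangle=-\langle x,A\phi\rangle-\langle\Gamma x,B^*\phi\rangle$.
Hence
\[
\|x-\phi\|^2=\Re\langle Gx-A\phi,x-\phi\rangle
=-\|\Gamma x\|^2+\Re\langle\Gamma x,B^*\phi\rangle\le\tfrac14\|B^*\phi\|^2 .
\qedhere
\]
\end{proof}

\begin{lem}\label{high}
Let $L\ge2$ and $\lambda\in\mathbb C$ satisfy $h(1+|\lambda|)\le L/2$. Let
$R_L(\lambda)$ be the function $\mathbf 1_{\{h|\mu|>L\}}(\lambda-i\mu)^{-1}$ of
$\Lambda$. Then
\begin{equation}\label{H1}
\|Q^{1/2}R_L(\lambda)\|\le h^{1/2},\qquad
\|Q^{1/2}R_L(\lambda)B\|=\|B^*R_L(\lambda)Q^{1/2}\|\le2d_h^{1/2}.
\end{equation}
If in addition $\lambda\in\rho(G)$, then
\begin{equation}\label{H2}
\|(\lambda-G)^{-1}P_LQ^{1/2}\|
\le\big(1+|1-\Re\lambda|\,\|(\lambda-G)^{-1}\|\big)\big(h^{1/2}+d_h^{1/2}\big).
\end{equation}
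\end{lem}

\begin{proof}
If $h|\mu|>L$ and $h|\lambda|\le L/2$, then
\[
\frac1{|\lambda-i\mu|}\le\frac2{|\mu|}\le\min\Big\{h,\ \frac4{|2/h-i\mu|}\Big\}.
\]
As $Q\le1/h$ and $b_h=2(2/h-A)^{-1}B$, this proves (\ref{H1}). It also proves
(\ref{H1}) at the point $\lambda_1=1+i\Im\lambda$, since $h|\lambda_1|\le L/2$.
Lemma \ref{comp} then gives
$\|(\lambda_1-G)^{-1}P_LQ^{1/2}\|\le h^{1/2}+d_h^{1/2}$. We conclude with the
resolvent identity
$(\lambda-G)^{-1}=[I+(\lambda_1-\lambda)(\lambda-G)^{-1}](\lambda_1-G)^{-1}$.
\end{proof}

\noindent\textbf{The low frequencies.} Here the viscosity is bounded, and on
approximate eigenvectors of $U$ it acts as a scalar.

\begin{lem}\label{loc}
Let $h=h_n\in(0,1]$, let $(y_n)$ be bounded in $X$, and suppose that
$(U-e^{i\theta})y_n\to0$.
\begin{enumerate}
\item[(i)] If $|\theta|=\pi$, then $(I-P_L)y_n\to0$ for every $L$.
\item[(ii)] If $\theta=\vartheta(s)$, $L>|s|$ and $h_n\to0$, then
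$(I-P_L)Qy_n-q(s)y_n\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $t\mapsto|e^{i\vartheta(t)}-e^{i\theta}|$ has a positive lower
bound on $\{|t|\le L\}$ in case (i), and on $\{|t-s|\ge\eta\}$, for each
$\eta>0$, in case (ii). So the component of $y_n$ in the corresponding spectral
subspace of $h\Lambda$ tends to $0$. This proves (i). In case (ii), the function
$\mathbf 1_{\{|t|\le L\}}q_h(t)-q(s)$ is bounded by $q(L)$ in modulus, and it is
uniformly small on $\{|t-s|<\eta\}$ when $\eta$ and $h$ are small.
\end{proof}

\subsection{A uniform resolvent inequality}

\begin{lem}\label{res}
There is $C\ge1$, depending only on $K$ and $q$, such that
\[
h\|z\|\le C(1+d_h)\|(\zeta-T)z\|,\qquad z\in X,\quad|\zeta|=1,\quad0<h\le1 .
\]
\end{lem}

\begin{proof}
Let $\zeta=e^{i\theta}$ with $|\theta|\le\pi$, let $(\zeta-T)z=hf$, and put
$D=(\|u\|^2+\|Q^{1/2}y\|^2)^{1/2}$. By (\ref{I4}) and (\ref{I1}),
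\begin{equation}\label{Dbound}
D^2\le2\|f\|\|z\|,\qquad h\|g\|\le D+\|f\| .
\end{equation}
By Young's inequality it is therefore enough to prove
\begin{equation}\label{goal}
\|z\|\le C\|f\|+C(1+d_h)^{1/2}D .
\end{equation}
Fix $s_0\ge1$ with $q(s_0)>0$.

Suppose first that $|\theta|\ge\vartheta(2s_0)$. We have
$|\zeta-e^{i\vartheta(t)}|\ge c$ for $|t|\le s_0$, and
$q_h(t)\ge q(s_0)/(1+q(s_0))$ for $|t|>s_0$. Using (\ref{I3}), we get
\[
c\|y\|\le\|(\zeta-U)y\|+\|Q^{1/2}y\|\le d_h^{1/2}D+h\|g\|+D .
\]
Since $\|z\|\le\|y\|+h\|g\|$, (\ref{goal}) follows from (\ref{Dbound}).

Suppose now that $|\theta|<\vartheta(2s_0)$. Then $|1+\zeta|\ge c$, and the
number $\lambda$ in (\ref{I5}) is imaginary with $h|\lambda|\le2s_0$. Take
$L=6s_0$, so that Lemma \ref{high} applies. By (\ref{I5}),
\[
m=\frac2{1+\zeta}(\lambda-G)^{-1}\big(f-(I-P_L)Qy-P_LQ^{1/2}\,Q^{1/2}y\big),
\]
and (\ref{H2}) gives
\[
c\|m\|\le K\|f\|+Kq(L)^{1/2}D+(1+K)(1+d_h^{1/2})D .
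\]
Since $(1+\zeta)z=2m-hg$, we obtain (\ref{goal}) again.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Combine Lemma \ref{res} with Lemma \ref{GP}(i).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Put $\delta_h=\|Q^{1/2}b_h\|^2$. As $\dim Y=1$, we have
$\|Q^{1/2}b_hv\|^2=\delta_h|v|^2$ for all $v\in Y$, and
$d_h=\delta_h+\|b_h\|^2=\delta_h+O(1)$. Let $z^k=T^kz_0$, and let $y^k,u^k$ be
associated with $z^k$ by (\ref{ymu}). Summing (\ref{energy}) gives
\[
2h\sum_{k\ge0}|u^k|^2+h\sum_{k\ge0}\|Q^{1/2}y^k\|^2\le\|z_0\|^2 .
\]
For $k\ge1$, (\ref{step}) reads $b_hu^k=UVy^{k-1}-y^k$. Applying $Q^{1/2}$,
which commutes with the contraction $UV$, we find
\[
\delta_h\,h\sum_{k\ge1}|u^k|^2\le4\|z_0\|^2 .
\]
So the viscosity switches the feedback off when $\delta_h$ is large.

Let $\Pi$ be the spectral projection of $\Lambda$ on $[-R,R]$, and suppose that
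$z_0=\Pi z_0$. We have $z^{k+1}=VUz^k-Vb_hu^k$ and $\|\Pi b_h\|\le h\|\Pi B\|$.
Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{undamped}
\|\Pi z^k-(VU)^kz_0\|\le\|\Pi B\|\,h\sum_{j<k}|u^j|
\le\|\Pi B\|\Big(h^{1/2}+2\sqrt{kh/\delta_h}\Big)\|z_0\| .
\end{equation}
Take $h=h_n$ and $k=\lfloor t/h\rfloor$. The right-hand side tends to $0$.
Moreover $(1+hq(h\mu))^{-k}e^{ik\vartheta(h\mu)}\to e^{it\mu}$ uniformly on
$[-R,R]$. Thus $\Pi z^k\to e^{tA}z_0$. This limit has norm
$\|z_0\|\ge\|z^k\|$, so $z^k\to e^{tA}z_0$. By density and contractivity the
same holds for all $z_0\in X$.

Finally, $d_h\le(1+1/h)\|b_h\|^2\le C/h$. So if $d_h$ is unbounded, it tends to
infinity along a sequence $h_n\to0$. Then (\ref{unif}) would give
$\|z_0\|\le Me^{-\nu t}\|z_0\|$ for all $t$ and $z_0$, which is impossible. The
converse is Theorem \ref{T1}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
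The last assertion follows from Lemma \ref{dh}(iv),(v). Let $\sigma_q>0$ denote
the right-hand side of (\ref{rate}). We work with sequences and usually omit
their index $n$.

\medskip\noindent\emph{Step 1: $\sigma_*\ge\sigma_q$.}
Fix $0<\nu<\sigma_q$. By Lemma \ref{GP}(ii), it suffices to find $M$ and $h_0$
such that (\ref{low}) holds for $h\le h_0$ and $e^{-\nu h}\le|\zeta|\le1$. If
there are none, we can find sequences with
\[
h\to0,\quad\|z\|=1,\quad(\zeta-T)z=hf,\quad f\to0,\quad\zeta\to e^{i\theta},
\quad-\frac{\log|\zeta|}h\to a\in[0,\nu],
\]
where $|\theta|\le\pi$. By (\ref{I4}),
\begin{equation}\label{lim}
2\|u\|^2+\langle(I+V)Qy,y\rangle\to2a .
\end{equation}
So $u$ and $Q^{1/2}y$ are bounded. By (\ref{I1}), $hg\to0$ and $\|y\|\to1$.
Since $\|b_h\|^2\le d_h\to0$, (\ref{I3}) gives $(U-e^{i\theta})y\to0$.

Suppose that $|\theta|=\pi$. For every $L$ we have $\|P_Ly\|\to1$, by Lemma
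\ref{loc}(i), and
\[
(I+V)Q=\frac{I-V^2}h\ge\frac{1-(1+hq(L))^{-2}}h\,P_L .
\]
Then (\ref{lim}) gives $a\ge q(L)$ for every $L$. This contradicts
$a<q(\infty)$.

Hence $\theta=\vartheta(s)$ for some $s\in\R$. Put $L=2|s|+2$ and
\[
p=1+\frac{s^2}4=\frac4{|1+e^{i\theta}|^2}=\frac{4e^{i\theta}}{(1+e^{i\theta})^2}.
\]
The number $\lambda$ in (\ref{I5}) satisfies
\[
h\lambda\to is,\qquad\Re\lambda=\frac2h\,\frac{|\zeta|^2-1}{|1+\zeta|^2}\to-pa .
\]
By (\ref{I2}), $\frac2{1+\zeta}y=pm+o(1)$, so $\|m\|\to p^{-1/2}$. By Lemma
\ref{loc}(ii), $(I-P_L)Qy=q(s)y+o(1)$. Therefore (\ref{I5}) becomes
\begin{equation}\label{shift}
(\lambda'-G)m=o(1)-\frac2{1+\zeta}P_LQ^{1/2}\,Q^{1/2}y,\qquad
\lambda'=\lambda+pq(s),
\end{equation}
and $\Re\lambda'\to-p(a-q(s))$. If $s=0$, this limit is $-a>-\sigma$. If
$s\ne0$, then $|\Im\lambda'|\to\infty$, and $p(a-q(s))<\sigma_\infty$ because
$a<\sigma_q$. In both cases $(\lambda'-G)^{-1}$ exists and is uniformly bounded
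for large $n$. Since $h(1+|\lambda'|)\to|s|<L/2$ and $d_h\to0$, (\ref{H2}) shows
that $\|(\lambda'-G)^{-1}P_LQ^{1/2}\|\to0$. Now (\ref{shift}) gives $m\to0$, a
contradiction.

\medskip
For the reverse inequality, assume that (\ref{unif}) holds for some $\nu>0$ and
all $h\le h_0$. We must show that $\nu\le\sigma_q$.

\medskip\noindent\emph{Step 2: two resolvent bounds.}
Let $h\to0$ and $-h^{-1}\log|\zeta|\to a\in[0,\nu)$. We claim that, for large $n$,
\begin{equation}\label{two}
h\|(\zeta-T)^{-1}\|\le C,\qquad h\|(\zeta-T)^{-1}Q^{1/2}\|\le C .
\end{equation}
The first bound follows from (\ref{unif}) and the series
$\sum_k\zeta^{-k-1}T^k$. For the second, let $\|\psi\|=1$ and
$\phi=h(\bar\zeta-T^*)^{-1}\psi$, so that $\|\phi\|\le C$. As $T^*=S^*V$,
\[
h\|Q^{1/2}\phi\|^2\le\|\phi\|^2-\|V\phi\|^2\le\|\phi\|^2-\|T^*\phi\|^2
=\|\phi\|^2-\|\bar\zeta\phi-h\psi\|^2\le Ch .
\]
Taking adjoints proves the claim.

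\medskip\noindent\emph{Step 3: transfer of approximate eigenvectors.}
Suppose that we have sequences with
\begin{equation}\label{qm}
\|m\|=1,\quad r:=(\lambda-G)m\to0,\quad\Re\lambda\to-b'\le0,\quad h\to0,\quad
h\Im\lambda\to s\in\R .
\end{equation}
Put $p=1+s^2/4$ and $a=b'/p+q(s)$. We claim that $\nu\le a$.

Let $z=(I-\frac h2G)m$, with $y,u$ as in (\ref{ymu}). Then
\[
z=(1-\tfrac h2\lambda)m+\tfrac h2r,\qquad y=(1+\tfrac h2\lambda)m-\tfrac h2r .
\]
So $\|z\|^2\to p$ and $y=\zeta_0z+o(h)$, where
\[
\zeta_0=\frac{2+h\lambda}{2-h\lambda}\to e^{i\vartheta(s)},\qquad
\frac{1-|\zeta_0|^2}h=\frac{-8\Re\lambda}{|2-h\lambda|^2}\to\frac{2b'}p .
\]
By (D), $\|u\|^2\to b'$, so (\ref{step}) gives $y-Uz\to0$. It follows that
$(U-e^{i\vartheta(s)})y\to0$. With $L=2|s|+2$, Lemma \ref{loc}(ii) yields
$(I-P_L)Qy=q(s)y+o(1)$. Next, $(\lambda-A)m=r-Bu$, so by (\ref{H1})
\[
Q^{1/2}P_Lm=Q^{1/2}R_L(\lambda)(r-Bu)\to0 .
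\]
Since $\|Q^{1/2}hr\|\le h^{1/2}\|r\|$, we also have $w:=Q^{1/2}P_Ly\to0$. Put
$\zeta=(1-hq(s))\zeta_0$. From $Tz=y-hQy$ we obtain
\[
(\zeta-T)z=o(h)+hQ^{1/2}w,\qquad-\frac{\log|\zeta|}h\to a .
\]
If $a<\nu$, then (\ref{two}) gives $z\to0$, a contradiction. The claim is
proved.

Now let $b>\sigma$, if $\sigma$ is finite. Take the sequences of Lemma
\ref{quasi}, pass to a subsequence along which $\Re\lambda$ converges, and let
$h\to0$ so fast that $h\Im\lambda\to0$. Then (\ref{qm}) holds with $s=0$ and
$b'\le b$, so $\nu\le b$. Hence $\nu\le\sigma$.

Next let $b>\sigma_\infty$, if $\sigma_\infty$ is finite, and let $s>0$. Take
the sequences of Lemma \ref{quasi} with $|\Im\lambda|\to\infty$, and put
$h=s/|\Im\lambda|$. Along a subsequence, (\ref{qm}) holds with $s$ or $-s$ and
with $b'\le b$. Letting $b\downarrow\sigma_\infty$, we get
$\nu\le\sigma_\infty/(1+s^2/4)+q(s)$.

\medskip\noindent\emph{Step 4: $\nu\le q(\infty)$.}
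We may assume that $q(\infty)<\infty$. The operator $G$ is unbounded. Indeed,
otherwise $\Gamma$ would be bounded, and by (\ref{step})
$U=S+b_h\Gamma(I-\frac h2G)^{-1}$ would tend to $I$ in norm as $h\to0$. But
$\|U-I\|=2$, because $A$ is unbounded.

Fix $h\le h_0$. Choose $m_n\in D(G)$ with $m_n\to0$ and $\|Gm_n\|=2/h$, and put
$z_n=(I-\frac h2G)m_n$. Then $\|z_n\|\to1$, $y_n+z_n\to0$, and $u_n\to0$ by (D).
By (\ref{step}), $(U+I)y_n\to0$. Lemma \ref{loc}(i) gives
\[
Tz_n=Vy_n=-(1+hq(\infty))^{-1}z_n+o(1).
\]
So the spectral radius of $T$ is at least $e^{-hq(\infty)}$. By (\ref{unif}) it
is at most $e^{-\nu h}$. This completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{C1} and \ref{C2}}]
Let $q(s)=\kappa s^2$. By Lemma \ref{dh}(iii), $d_h\asymp r^{-1/3}N(r)$ with
$r=h^{-3/2}$, so the three theorems apply as stated. The infimum in
(\ref{rate}) is $\inf_{p>1}\big(\sigma_\infty/p+4\kappa(p-1)\big)$. It equals
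$\sigma_\infty\ge\sigma$ if $\sigma_\infty\le4\kappa$, and
$4\sqrt{\kappa\sigma_\infty}-4\kappa$ otherwise.

For the profile (\ref{sat}), Lemma \ref{dh}(i),(ii) shows that $d_h$ is bounded,
and that $d_h\to0$ if $N(r)=o(r)$. Here $q(\infty)=4\kappa$. The expression
under the infimum in (\ref{rate}) is $\sigma_\infty/p+4\kappa(1-1/p)$, which is
at least $\min\{\sigma,4\kappa\}$.
\end{proof}

\begin{rem}
Suppose that $d_h\to0$ and $\sigma=\sigma_\infty<\infty$. By (\ref{rate}), the
continuous rate is kept if and only if $q(s)\ge\sigma s^2/(4+s^2)$ for all $s$.
So (\ref{sat}) with $4\kappa=\sigma$ is the smallest profile that keeps it. A
profile with $q(s)=o(s^2)$ at $0$ never does.
\end{rem}

\begin{rem}
In the settings of Theorem \ref{T3} and Corollary \ref{C2}, the scheme does
converge to (\ref{sys}). By the Trotter--Kato theorem for discrete semigroups
\cite[Chapter IX, \S3]{Ka}, it is enough to check that
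$z=h(1+h-T)^{-1}f$ tends to $(1-G)^{-1}f$ for each $f\in X$.

If $d_h\to0$, use Lemma \ref{ident} with $\zeta=1+h$. Since $\|z\|\le\|f\|$,
both $u$ and $Q^{1/2}y$ are bounded, so $hg\to0$ and $(U-I)y\to0$. Then
(\ref{I5}), (\ref{H2}) and Lemma \ref{loc}(ii) with $s=0$ give
$m\to(1-G)^{-1}f$, while $z-m\to0$. If $q$ is bounded, then $Q\to0$ strongly, so
$h^{-1}(T-I)x\to Gx$ for $x\in D(G)$, which gives the same conclusion.
\end{rem}

\section{Applications}

Our examples have the form $\ddot w+A_0w+\gamma^*\gamma\dot w=0$. Here $A_0$ is
an unbounded, positive, boundedly invertible self-adjoint operator on a Hilbert
space $X_0$, the space $W=D(A_0^{1/2})$ has the norm $\|A_0^{1/2}\cdot\|$, and
$\gamma\in\LL(W,Y)$. Take $X=W\times X_0$ and
\begin{gather*}
A(w,v)=(v,-A_0w),\qquad Bu=(0,\gamma^*u),\qquad\Gamma(w,v)=\gamma v,\\
D(G)=\{(w,v)\in W\times W:\ A_0w+\gamma^*\gamma v\in X_0\}.
\end{gather*}
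Then (D) holds, by the Lax--Milgram and Lumer--Phillips theorems. We have
$(r-A)^{-1}Bu=(w,rw)$ with $w=(r^2+A_0)^{-1}\gamma^*u$. The norm of this vector
is $\|(r^2+A_0)^{-1/2}\gamma^*u\|$, so by duality
\begin{equation}\label{N2}
N(r)=\sup_{0\ne v\in W}\frac{r\,\|\gamma v\|^2}{r^2\|v\|_{X_0}^2+\|v\|_W^2}.
\end{equation}

\subsection{Neumann boundary stabilization of the wave equation}

Let $\Omega\subset\R^n$ be a smooth bounded domain. Let $\Sigma_0$ be a nonempty
relatively open part of $\partial\Omega$, let
$\Sigma_1=\partial\Omega\setminus\Sigma_0$, and let
$0\le\alpha\in L^\infty(\Sigma_1)$. Consider
\begin{equation}\label{wave}
w_{tt}=\Delta w\ \text{ in }\Omega,\qquad w=0\ \text{ on }\Sigma_0,\qquad
\partial_nw=-\alpha w_t\ \text{ on }\Sigma_1 .
\end{equation}
For $n\ge2$ this system is in general outside the scope of (H); see
\cite[Remark 3]{Tr}. Here $X_0=L^2(\Omega)$,
$W=\{v\in H^1(\Omega):v|_{\Sigma_0}=0\}$ and
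$\gamma v=\sqrt\alpha\,v|_{\Sigma_1}$. The trace inequality
$\|v\|_{L^2(\partial\Omega)}^2\le C\|v\|_{L^2}\|\nabla v\|_{L^2}$ on $W$ and
(\ref{N2}) show that $N$ is bounded. Lemma \ref{dh}(iv) and Theorems \ref{T1}
and \ref{T3} give the following.

\begin{teo}
If (\ref{wave}) is exponentially stable, then for every profile the scheme
(\ref{scheme}) is uniformly exponentially stable, and its best uniform rate is
(\ref{rate}).
\end{teo}

For example, let $\Omega=(0,\ell)$, $\Sigma_0=\{0\}$ and $0<\alpha\ne1$.
D'Alembert's formula gives $e^{2\ell G}=\frac{\alpha-1}{\alpha+1}I$, and every
root of $e^{2\ell\lambda}=\frac{\alpha-1}{\alpha+1}$ is an eigenvalue, with
$w=\sinh\lambda x$. Hence
\[
\sigma=\sigma_\infty=\frac1{2\ell}\log\Big|\frac{\alpha+1}{\alpha-1}\Big| .
\]
The scheme of \cite{EZ,BH}, with $q(s)=s^2$, keeps this rate exactly when
$\sigma\le4$. For $\sigma>4$ its best uniform rate is $4\sqrt\sigma-4$.

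\subsection{Diagonal systems on both sides of the threshold}

Let $(e_j)_{j\ge1}$ be an orthonormal basis of $X_0$, let $Y=\mathbb C$, and let
\[
A_0e_j=\mu_j^2e_j,\quad\gamma e_j=\gamma_j,\qquad
\mu_j\ge1,\quad\inf_j\gamma_j>0,\quad\sum_j\gamma_j^2/\mu_j^2<\infty .
\]
Then (\ref{N2}) reads $N(r)=r\sum_j\gamma_j^2/(r^2+\mu_j^2)$.

\begin{lem}\label{diag}
Suppose there is $C$ such that, for each $\omega\ge0$, some index $n$ satisfies
\begin{equation}\label{dc}
\omega\le C\mu_n,\qquad\sum_{j\ne n}\frac{\gamma_j^2}{(\mu_j-\omega)^2}\le C,\qquad
\Big|\sum_{j\ne n}\frac{\omega\gamma_j^2}{\mu_j^2-\omega^2}\Big|\le C\gamma_n .
\end{equation}
Then the system is exponentially stable.
\end{lem}

\begin{proof}
Let $x=(w,v)\in D(G)$, $(i\omega-G)x=F=(f,g)$ and $u=\gamma v$. By complex
conjugation we may assume $\omega\ge0$. In coordinates,
$i\omega w_j-v_j=f_j$ and $i\omega v_j+\mu_j^2w_j+\gamma_ju=g_j$. Hence
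\begin{equation}\label{coord}
(\mu_j^2-\omega^2)w_j=g_j+i\omega f_j-\gamma_ju,\qquad
(\mu_j^2-\omega^2)v_j=i\omega g_j-\mu_j^2f_j-i\omega\gamma_ju .
\end{equation}
For $j\ne n$ this gives
\[
\mu_j|w_j|+|v_j|\le\frac{\mu_j|f_j|+|g_j|+\gamma_j|u|}{|\mu_j-\omega|}.
\]
By the second condition in (\ref{dc}) and $\inf\gamma_j>0$, the $\ell^2$ norm of
these terms is at most $C(\|F\|+|u|)$. For the remaining index, insert
(\ref{coord}) in $\gamma_nv_n=u-\sum_{j\ne n}\gamma_jv_j$. The Cauchy--Schwarz
inequality and (\ref{dc}) give $|v_n|\le C(\|F\|+|u|)$. The same bound holds for
$\mu_n|w_n|=\mu_n^{-1}|g_n-i\omega v_n-\gamma_nu|$. Thus
$\|x\|\le C(\|F\|+|u|)$. Since $|u|^2=\Re\langle F,x\rangle$, we get
$\|x\|\le C\|F\|$, and the Gearhart--Pr\"uss theorem applies.
\end{proof}

\begin{teo}
Let $\mu_j=2^j$ and $\gamma_j=\mu_j^\alpha$, with $0<\alpha<1$. The system is
exponentially stable, and $N(r)\asymp r^{2\alpha-1}$ for $r\ge1$. The scheme with
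$q(s)=\kappa s^2$ is uniformly exponentially stable if and only if
$\alpha\le2/3$.
\end{teo}

\begin{proof}
Choose $\mu_n$ nearest to $\omega$. Then $\omega\le\frac32\mu_n$, and
$|\mu_j-\omega|\ge\mu_j/4$ for $j\ne n$. This gives the first two conditions in
(\ref{dc}). As $\omega/(\mu_j+\omega)\le(\omega/\mu_j)^\alpha$, the last sum in
(\ref{dc}) has modulus at most $4\omega^\alpha\sum_j\mu_j^{\alpha-1}\le C\gamma_n$.
Splitting the series for $N(r)$ at $\mu_j=r$ gives $N(r)\asymp r^{2\alpha-1}$.
Now apply Corollary \ref{C1}(i).
\end{proof}

\subsection{An Euler--Bernoulli beam with a moment feedback}

Consider
\begin{equation}\label{beam}
\left\{
\begin{aligned}
&w_{tt}+w_{xxxx}=0,\qquad0<x<\pi,\ t>0,\\
&w(0,t)=w(\pi,t)=w_{xx}(\pi,t)=0,\qquad w_{xx}(0,t)=w_{xt}(0,t).
\end{aligned}
\right.
\end{equation}
Here $W=H^2\cap H^1_0(0,\pi)$ and $\gamma v=v'(0)$. This is a diagonal system
with $e_j=\sqrt{2/\pi}\,\sin jx$, $\mu_j=j^2$ and $\gamma_j=\sqrt{2/\pi}\,j$.
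Exponential decay under a moment feedback is classical for the cantilever
\cite{CKMWW}. We verify it below for (\ref{beam}).

\begin{teo}
The system (\ref{beam}) is exponentially stable.
\begin{enumerate}
\item[(i)] For $q(s)=\kappa s^2$, the solutions of (\ref{scheme}) converge as
$h\to0$ to those of the undamped hinged beam. For small $h$,
\[
\min\{kh:\ \|T_h^k\|\le1/2\}\asymp h^{-1/4}.
\]
\item[(ii)] With the viscosity (\ref{sat}), the scheme is uniformly
exponentially stable and $\sigma_*=\min\{\sigma,4\kappa\}$.
\end{enumerate}
\end{teo}

\begin{proof}
Write $\omega=\xi^2$ with $\xi\ge0$, and let $n$ be a positive integer nearest
to $\xi$. The first two conditions in (\ref{dc}) hold because $\xi\le n+\frac12$
and $j/|j^2-\xi^2|\le2/|j-n|$ for $j\ne n$. For the third,
\[
\sum_{j\ne n}\frac{\xi^2j^2}{j^4-\xi^4}
=\frac\xi4\sum_{j\ne n}\Big(\frac1{j-\xi}-\frac1{j+\xi}\Big)
+\frac{\xi^2}2\sum_{j\ne n}\frac1{j^2+\xi^2}.
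\]
The first sum on the right equals
$\frac1\xi-\pi\cot\pi\xi-\frac1{n-\xi}+\frac1{n+\xi}$, extended by continuity,
which is bounded uniformly in $\xi$. The second sum is at most $\pi/(2\xi)$. So
the whole expression is $O(n)$, and Lemma \ref{diag} gives exponential
stability.

Next, $N(r)=\frac2\pi r\sum_jj^2/(r^2+j^4)\asymp r^{1/2}$ for $r\ge1$. For
$q(s)=\kappa s^2$, Lemma \ref{dh}(iii) gives $d_h\asymp h^{-1/4}$, and so
$\delta_h\asymp h^{-1/4}$ for small $h$. The convergence in (i) is Theorem
\ref{T2}, and the upper bound on the halving time is Theorem \ref{T1}. For the
lower bound, apply (\ref{undamped}) with $R=1$ and $z_0=(0,e_1)$:
\[
\|T_h^k\|\ge e^{-\kappa h^2\,kh}-Ch^{1/2}-C\big(h^{1/4}\,kh\big)^{1/2}.
\]
This exceeds $1/2$ if $kh\le ch^{-1/4}$ with $c$ and $h$ small. Assertion (ii)
is Corollary \ref{C2}.
\end{proof}

\end{document}
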